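# "Why is the drift test asymptotically normal?" A Short Proof via Residual Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

When a machine learning (ML) model loses accuracy at a new site, the SHIFT framework of Singh et al. (2025) tests whether a few variables explain the decay within subgroups. Its main theorem says that a debiased V-statistic for variable-specific outcome shifts is asymptotically normal. The existing proof uses a Hájek projection and a four-term error decomposition. We give a shorter, self-contained proof for the same estimator. The estimand is a rescaled expected conditional covariance, and the estimator's numerator is exactly an average of products of two residuals. One conditional expectation and one variance bound then linearize it. The proof allows unbounded losses and subgroups learned from training data. It also determines how the original hypotheses must be read: three literal readings admit counterexamples.

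## 1 Introduction

An ML model that is moved to a new population may fail for some people and work well for others. Repairing it requires knowing which changes in the data are responsible. For instance, a readmission model may deteriorate at a second hospital, and an analyst may suspect that prior emergency visits carry a different meaning there. SHIFT (Singh et al., 2025) turns this suspicion into a hypothesis test. It learns a subgroup in which the proposed explanation looks inadequate, and measures the unexplained loss in that subgroup on held-out data.

The test is justified by Theorem D.2 of that paper, which asserts asymptotic normality of the estimated unexplained loss. The estimator looks difficult to analyze. It averages over pairs of observations, splices their features together, and depends on three fitted models.

Most of this difficulty disappears once the estimator is factored. Every loss is affine in a binary outcome, so the outcome residual can be pulled out of all terms at once. What remains is a second residual, that of the *slope* of the loss. Our contributions are:

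- An exact residual-product form for the SHIFT estimand and estimator (Sections 3 and 4).
- A proof of the theorem from this form, using only elementary inequalities and the central limit theorem for independent variables (Section 5).
- A precise statement of the hypotheses. The printed version leaves its norms unspecified and omits a weight that its proof uses. We list each clarification and give counterexamples to the literal readings (Section 5.2 and Appendix A).

## 2 Related Work

**Diagnosing performance shifts.** The binned estimand and V-statistic correction originate in Singh et al. (2024) and were adapted to subgroup testing by Singh et al. (2025). The latter paper contains the only earlier proof of the theorem that we know of. Table 1 compares it with ours.

**Debiasing pairwise statistics.** Escanciano and Terschuur (2022) and Chen and Lei (2024) extend debiased ML (Chernozhukov et al., 2018) to U-statistics. The general route is to verify orthogonality, replace the fitted kernel by the true one, and apply a limit theorem for U-statistics. We compare the fitted statistic directly with an ordinary sample mean, so no such limit theorem is needed. Our variance bound counts overlapping pairs, an idea due to Hoeffding (1948). Chernozhukov and Shi (2026) rewrite a different pairwise correction as an update of a nuisance model, which is close in spirit to our factorization.

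**Products of residuals.** Residual products are classical (Robinson, 1988). They underlie the generalised covariance measure of Shah and Peters (2020) and its variant with a learned direction (Lundborg et al., 2024). That their bias is a product of two errors is an instance of the mixed bias property (Rotnitzky et al., 2021). Our observation is that the SHIFT estimator belongs to this family. Theorems 6 and 8 of Shah and Peters do not cover it, as they assume either conditional independence or regressions built from a separate sample.

**Table 1.** Ingredients of the two proofs.

| Task | Singh et al. (2025) | This paper |
|---|---|---|
| Find the influence function | One-step expansion | Read it from (3) |
| Linearize the double sum | Symmetrization, Hájek projection, Theorem 11.2 and an extension of Theorem 12.3 of van der Vaart (1998) | Variance bound (10) |
| Control the fitted models | Sample-splitting lemma (Kennedy, 2024) | The same bound |
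| Compute the bias | Successive cancellations and a change of measure | Conditional expectation (9) |

## 3 Testing Framework

Let $X$ be the features, $Y\in\{0,1\}$ the outcome, and $f$ a fixed algorithm with loss $\ell=\ell(Y,f(X))$. The source and target laws are $p_0$ and $p_1$. We write $O=(X,Y)$ for a target observation and $\tilde O$ for an independent copy. The symbols $E$ and $\|\cdot\|$ denote expectation and $L^2$ norm over target observations, with the training data held fixed.

Round the source risk $\mu_0(x)=p_0(Y=1\mid x)$ to $\mu_{\rm bin}(x)=B^{-1}\lfloor B\mu_0(x)+\frac12\rfloor$. For a variable subset $s$, possibly empty, set
$$
W=(X_s,\mu_{\rm bin}(X)),\qquad q=q(W)=E[Y\mid W].
$$
The candidate $X_s$-specific outcome shift draws the outcome with success probability $q$. Define
$$
L(u,x)=u\,\ell(1,f(x))+(1-u)\,\ell(0,f(x)).
$$
The observed loss is $\ell=L(Y,X)$, and the candidate shift predicts the loss $Z_s=L(q,X)$.

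Given a tolerance $\tau$ and a subgroup $A$ with detector $h(x)=\mathbf 1\{x\in A\}$, the estimand is
$$
\theta=\frac{N}{Eh}-\tau,\qquad N=E[h(\ell-Z_s)]. \tag{1}
$$
Singh et al. (2025) call it $\mathrm{McEE}_{\rm Y}(s)$. The null hypothesis is that $\theta\le0$ for every $A\in\mathcal A_\epsilon$, the class of subgroups with prevalence above $\epsilon>0$ in both domains.

**Connection to conditional covariance.** Introduce the slope of the loss, its restriction to the subgroup, and the regression of that restriction on $W$:
$$
c(x)=\ell(1,f(x))-\ell(0,f(x)),\qquad a(x)=h(x)c(x),\qquad m=E[a(X)\mid W].
$$
For all $u,v,x$,
$$
h(x)\{L(u,x)-L(v,x)\}=(u-v)\,a(x). \tag{2}
$$
Writing $a=a(X)$, we get $N=E[(Y-q)a]$. Since $E[Y-q\mid W]=0$,
$$
N=E\phi,\qquad \phi=(Y-q)(a-m). \tag{3}
$$
Thus $N$ is the expected conditional covariance of $Y$ and $a$ given $W$.

## 4 Inference Procedure

SHIFT uses the density ratio
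$$
\pi(w,x_{-s})=\frac{p_1(x_{-s}\mid W=w)}{p_1(x_{-s})}. \tag{4}
$$
This is the density of the law of $(W,X_{-s})$ relative to that of $(W,\tilde X_{-s})$.

**Step 1. Fit the models on training data.** This yields $\hat\mu_{\rm bin}$, an outcome model $\hat q$ with values in $[0,1]$, and a ratio model $\hat\pi$. The detector $h$ is either fixed or fitted on the same data. Put $\hat W=(X_s,\hat\mu_{\rm bin}(X))$.

**Step 2. Evaluate on held-out data.** Let $O_1,\dots,O_n$ be i.i.d. target observations, independent of the training data, with empirical average $\mathbb P_n$. Write
$$
X_{ij}=(X_{i,s},X_{j,-s}),\qquad \hat q_i=\hat q(\hat W_i),\qquad \hat\pi_{ij}=\hat\pi(\hat W_i,X_{j,-s}).
$$
The V-statistic of Singh et al. (2025, Appendix D.1) is
$$
\hat M=\frac1n\sum_i h(X_i)L(\hat q_i,X_i)+\frac1{n^2}\sum_{i,j}h(X_{ij})\,\hat\pi_{ij}\,\{L(Y_i,X_{ij})-L(\hat q_i,X_{ij})\}.
$$
It estimates $E[hZ_s]$, so the estimator of (1) is
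$$
\hat\theta=\frac{\hat N}{\mathbb P_nh}-\tau,\qquad \hat N=\mathbb P_n[h\ell]-\hat M.
$$
Applying (2) at $X_i$ and at $X_{ij}$ gives the factorization on which the proof rests:
$$
\boxed{\ \hat N=\frac1n\sum_i\,(Y_i-\hat q_i)\Big(a(X_i)-\frac1n\sum_j a(X_{ij})\,\hat\pi_{ij}\Big).\ } \tag{5}
$$
This is the sample version of (3), with $m$ estimated by importance weighting. Indeed, set
$$
K=a(X_s,\tilde X_{-s})\,\pi(W,\tilde X_{-s}),\qquad \hat K=a(X_s,\tilde X_{-s})\,\hat\pi(W,\tilde X_{-s}).
$$
Because $W$ contains $X_s$, definition (4) gives
$$
E[K\mid O]=m. \tag{6}
$$

## 5 Theoretical Results

**Outline.** We subtract $\mathbb P_n\phi$ from (5). The difference is an average over pairs whose kernel is small once either argument is integrated out. Its variance is therefore negligible, and its mean is the product of the two model errors.

### 5.1 Detailed test of outcome shift

Below, $\hat q$ means $\hat q(W)$ and $\pi$ means $\pi(W,\tilde X_{-s})$. Moment bounds given the training data yield bounds in probability by Markov's inequality.

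**Condition 5.1.**

- *(moments)* The variables $c(X)$, $\pi$ and $c(X_s,\tilde X_{-s})\pi$ are square integrable, and $Eh\ge\epsilon$.
- *(binning)* The misbinning rate $\delta=p_1(\hat W\ne W)$ is zero with probability tending to one. If $c$ and $\hat\pi$ are bounded by a constant, $\delta=o_p(n^{-1/2})$ suffices.
- *(consistency)* $\|\hat q-q\|+\|\hat K-K\|=o_p(1)$.
- *(product of errors)* $\beta:=E[(\hat q-q)(\hat K-K)]=o_p(n^{-1/2})$.

**Theorem 5.2** (Singh et al., 2025, Theorem D.2, with hypotheses made precise). *Under Condition 5.1,*
$$
\hat\theta-\theta=\mathbb P_n\psi+o_p(n^{-1/2}),\qquad \psi=\frac{\phi-(\theta+\tau)h}{Eh}. \tag{7}
$$
*Let $\sigma^2=E\psi^2$. For a fixed detector, $\sqrt n(\hat\theta-\theta)\to_d\mathcal N(0,\sigma^2)$. For fitted detectors with $\sigma$ bounded away from zero, $\sqrt n(\hat\theta-\theta)/\sigma\to_d\mathcal N(0,1)$.*

The fitted detectors need not converge. We treat the numerator first.

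**Lemma 5.3.** *Under the first three parts of Condition 5.1,*
$$
\hat N=\mathbb P_n\phi+\beta+o_p(n^{-1/2}).
$$

*Proof.* We may replace each $\hat W_i$ in (5) by $W_i$. By the binning condition, either this changes nothing with probability tending to one, or it changes an $O_p(\delta)=o_p(n^{-1/2})$ fraction of bounded summands.

Let $e=q-\hat q$. Then $\hat N-\mathbb P_n\phi=n^{-2}\sum_{i,j}g_{ij}$, where $g_{ij}=g(O_i,O_j)$ and
$$
g(O,\tilde O)=(Y-\hat q)(a-\hat K)-\phi=e\,(a-m)+(Y-\hat q)(m-\hat K). \tag{8}
$$
Here $|e|\le1$ and $|Y-\hat q|\le1$. Also $|a|+|m|\le F$, where $F=|c(X)|+E[\,|c(X)|\mid W]$ is a fixed square-integrable variable. Since $\|\hat K\|=O_p(1)$, we have $\|g\|=O_p(1)$.

*Conditional means.* Given $(W,\tilde O)$, only $a$ and $Y$ are random on the right of (8), and their means are $m$ and $q$. Hence
$$
E[g\mid W,\tilde O]=e\,(m-\hat K). \tag{9}
$$
By (6), it follows that $Eg=\beta$. Put $g_1=E[g\mid O]$ and $g_2=E[g\mid\tilde O]$. Using (6) in (8), and Cauchy–Schwarz in (9),
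$$
\|g_1\|\le\|eF\|+\|\hat K-K\|,\qquad \|g_2\|\le\|e\|\,\|m-\hat K\|.
$$
Both bounds are $o_p(1)$, since $\|eF\|\le t\|e\|+\|F\mathbf 1\{F>t\}\|$ for every $t>0$.

*Terms with $i\ne j$.* Two such terms are independent unless they share an index. If they share exactly one, in positions $u,v\in\{1,2\}$, conditioning on the shared observation bounds their covariance by $\|g_u\|\|g_v\|$. This happens at most $n^3$ times for each $(u,v)$. At most $2n^2$ pairs of terms share both indices, each with covariance at most $\|g\|^2$. Therefore
$$
\operatorname{Var}\Big(\frac1{n^2}\sum_{i\ne j}g_{ij}\Big)\le\frac{(\|g_1\|+\|g_2\|)^2}{n}+\frac{2\|g\|^2}{n^2}=o_p(n^{-1}). \tag{10}
$$
The mean of this sum is $(1-1/n)\beta=\beta+O_p(n^{-1})$.

*Terms with $i=j$.* By (4), $E|a(X)\hat\pi(W,X_{-s})|=E[|\hat K|\pi]$. Thus $E|g(O,O)|\le2EF+\|\hat K\|\|\pi\|=O_p(1)$, and these terms contribute $O_p(n^{-1})$. ∎

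*Proof of Theorem 5.2.* By (1) and (3), $E\psi=0$. Moreover $|\psi|\le\Psi:=(F+EF/\epsilon)/\epsilon$, a fixed square-integrable variable. Lemma 5.3 and the product condition give
$$
\hat\theta-\theta=\frac{\hat N-(\theta+\tau)\mathbb P_nh}{\mathbb P_nh}=\frac{Eh}{\mathbb P_nh}\big\{\mathbb P_n\psi+o_p(n^{-1/2})\big\}.
$$
Chebyshev's inequality gives $\mathbb P_nh/Eh\to_p1$ and $\mathbb P_n\psi=O_p(n^{-1/2})$, which proves (7).

For a fixed detector, apply the central limit theorem. For fitted detectors with $\sigma\ge\sigma_0>0$, Lindeberg's condition holds along every sequence of training samples, because for each $t>0$
$$
\sigma^{-2}E\big[\psi^2\mathbf 1\{|\psi|>t\sigma\sqrt n\}\big]\le\sigma_0^{-2}E\big[\Psi^2\mathbf 1\{\Psi>t\sigma_0\sqrt n\}\big]\to0.
$$
So $\sqrt n\,\mathbb P_n\psi/\sigma$ is asymptotically standard normal given the training data. By bounded convergence, the same holds unconditionally. ∎

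**Remark 5.4.** Given the other assumptions, Lemma 5.3 shows that the product condition is *necessary* for (7). Also, the ratio model need not be consistent. The proof uses $\|\hat K-K\|=o_p(1)$ only to obtain $\|\hat K\|=O_p(1)$ and $\|E[\hat K\mid O]-m\|=o_p(1)$.

### 5.2 Relation to the original statement

Theorem 5.2 differs from the printed statement in the following respects.

**Product of errors.** The original Condition D.1 displays the signed, unweighted mean of $(\hat\pi-\pi)(\hat q-q)$. Its proof invokes that condition for the loss-weighted mean over pairs, which is our $\beta$ up to sign. The unweighted version is insufficient (Example 1). For bounded losses, our condition follows from $E|(\hat\pi-\pi)(\hat q-q)|=o_p(n^{-1/2})$, and hence from the $o_p(n^{-1/4})$ rates suggested there.

**Binning.** Condition D.1 keeps $\mu_0(X)$ more than some $\kappa>0$ away from the interior bin edges and asks for consistent bins, without naming a norm. If the bins come from rounding $\hat\mu_0$, the gap gives
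$$
\delta\le p_1(|\hat\mu_0-\mu_0|>\kappa)\le\kappa^{-2}\|\hat\mu_0-\mu_0\|^2.
$$
Uniform consistency therefore implies our binning condition. In the bounded case, so does an $L^2$ rate of $o_p(n^{-1/4})$. Mean-square consistency alone is insufficient, and our rate for $\delta$ is sharp (Example 2).

**Density ratio.** The printed ratio also conditions its denominator on the bin. The original proof's change of measure requires (4), which is the definition in Singh et al. (2024). The printed version fails (Example 3).

**Moments.** The original proof assumes a square-integrable kernel and uses mean-square consistency. We state the moment requirements explicitly. For a bounded loss, they reduce to $\|\pi\|<\infty$, and our consistency condition follows from $L^2$ consistency of $\hat q$ and $\hat\pi$.

**Numerator.** The printed numerator is $\hat M$ alone, without the observed loss and tolerance. That statistic is covered too. By Lemma 5.3 and (2),
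$$
\hat M=\mathbb P_n[hZ_s+m(Y-q)]+o_p(n^{-1/2}),
$$
which is the expansion in the original Lemma D.3. If $\|\ell\|<\infty$, the ratio $\hat M/\mathbb P_nh$ is handled exactly as above.

## 6 Conclusion

The detailed outcome test in SHIFT measures whether the outcome and the slope of the loss remain correlated after adjusting for the proposed explanation. Written this way, its estimator can be linearized by a direct variance calculation. The same calculation identifies the exact bias that must be negligible and accommodates detectors that change with the sample size.

## Impact Statement

This work concerns the justification of an existing diagnostic test. Its guarantees are asymptotic, and Appendix A shows that slowly converging nuisance models can invalidate them.

# Appendix

**Contents.** The proof of Theorem 5.2 uses none of this material.

- Appendix A gives the counterexamples cited in Section 5.2.
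- Appendix B derives Type I error control and power.
- Appendix C records the standard argument for covariate shifts.

## A Counterexamples to literal readings

Let $X=(V,U)$, where $V$ is a uniform sign and $U$ is independent and uniform on $[0,1]$. In the target domain let $Y=\mathbf 1\{U\le1/2\}$. Take $s=\emptyset$, $B=4$, $h\equiv1$, the 0–1 loss, and $f(X)=\mathbf 1\{V=-1\}$. Then $a=V$. In each example $q=1/2$, $N=0$, and $\mu_0$ takes values at bin centers. Write $\bar V=\mathbb P_nV$ and $t=n^{-1/8}/2$.

**Example 1** (Unweighted product). Let $\mu_0\equiv1/2$, so that $\pi\equiv1$. Use the true bins and the uniformly consistent models $\hat q=1/2+t$ and $\hat\pi=1+t\tilde V$. Then $E[(\hat\pi-\pi)(\hat q-q)]=0$. However, (5) gives
$$
\hat N=\mathbb P_n\big[(Y-\tfrac12-t)(V-\bar V-t)\big]=t^2+O_p(n^{-1/2}),
$$
so $\sqrt n(\hat\theta-\theta)$ diverges.

**Example 2** (Slowly converging bins). Let $\mu_0=1/2+V/4$ and identify $W$ with $V$. Then $\pi(w,\tilde X)=1+w\tilde V$. Use the true functions $q$ and $\pi$, so the product of errors vanishes. For $n\ge16$, assign the wrong bin exactly on $\{V=1,\ U\le2n^{-1/2}\}$. Then $\delta=n^{-1/2}$, and the bins are mean-square consistent. However,
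$$
\hat N=\mathbb P_n\big[(Y-\tfrac12)(V-\hat W-\bar V)\big]=\mathbb P_n\mathbf 1\{\hat W\ne W\}+O_p(n^{-1}).
$$
Hence $\sqrt n(\hat\theta-\theta)\to_p1$, and the limit is not centered.

**Example 3** (Denominator conditioned on the bin). Keep $\mu_0$ from Example 2 and use the true bins. The printed ratio equals $1$ within a bin. Set it to $0$ across bins, use it as $\hat\pi$, and take $\hat q=1/2+tV$. The printed product of errors is zero, yet
$$
\hat N=\mathbb P_n\big[(Y-\tfrac12-tV)(V-\bar V)/2\big]=-t/2+O_p(n^{-1/2}).
$$
Setting the ratio to $1$ across bins doubles this bias.

## B Type I error and power

Let $\hat\phi_i$ be the $i$th summand of (5), and define
$$
\hat\psi_i=\frac{\hat\phi_i-(\hat\theta+\tau)h(X_i)}{\mathbb P_nh},\qquad \hat\sigma^2=\mathbb P_n\hat\psi^2.
$$
Reject when $\sqrt n\,\hat\theta>z_{1-\alpha}\hat\sigma$, where $z_{1-\alpha}$ is the standard normal quantile. This is also the Gaussian multiplier bootstrap test: for independent standard normal $\xi_i$, the sum $n^{-1/2}\sum_i\xi_i\hat\psi_i$ is exactly $\mathcal N(0,\hat\sigma^2)$ given the data.

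**Corollary B.1.** *Assume Condition 5.1, that $A\in\mathcal A_\epsilon$, and that $\sigma$ is bounded away from zero. Under the null hypothesis, the rejection probability is at most $\alpha+o(1)$. If $\sqrt n\,\theta\to_p\infty$, it tends to one.*

*Proof.* With the true bins, $\hat\phi_i-\phi(O_i)=n^{-1}\sum_jg_{ij}$. Conditioning on $O_i$ gives
$$
E\Big(\frac1n\sum_{j\ne i}g_{ij}\Big)^2\le\|g_1\|^2+\frac{\|g\|^2}n=o_p(1).
$$
The diagonal terms satisfy $n^{-3}\sum_ig_{ii}^2\le n^{-1}(n^{-1}\sum_i|g_{ii}|)^2=O_p(n^{-1})$. In the bounded case, misbinned observations add $O_p(\delta)$. Thus $\mathbb P_n(\hat\phi-\phi)^2=o_p(1)$. Since $\hat\theta-\theta$ and $\mathbb P_nh-Eh$ are $o_p(1)$, also $\mathbb P_n(\hat\psi-\psi)^2=o_p(1)$.

For every $t>0$, truncation gives
$$
E|\mathbb P_n\psi^2-\sigma^2|\le t^2n^{-1/2}+2E[\Psi^2\mathbf 1\{\Psi>t\}].
$$
Hence $\hat\sigma/\sigma\to_p1$. Both claims now follow from Theorem 5.2, because $\theta\le0$ under the null and $\sigma\le\|\Psi\|$ always. ∎

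The condition $\sqrt n\,\theta\to_p\infty$ holds at every fixed alternative for a consistent plug-in detector. Let $D=E[\ell\mid X]-Z_s-\tau$ and $h=\mathbf 1\{\hat D>0\}$, with $E|\hat D-D|=o_p(1)$. Every detector $h^*$ satisfies $\hat D(h^*-h)\le0$, so
$$
E[Dh]\ge E[Dh^*]-E|\hat D-D|.
$$
This is the usual plug-in bound from classification (Devroye et al., 1996). Under an alternative, some $h^*$ has $E[Dh^*]>0$. Then $\theta=E[Dh]/Eh$ exceeds a positive constant with probability tending to one.

## C Detailed test of covariate shift

Singh et al. (2025) also state a covariate-shift result, Theorem D.5, and omit its derivation as standard. It involves no double sum. For completeness we record the usual augmented weighting argument (Robins et al., 1994; Chernozhukov et al., 2018), for which we claim no novelty.

Let $E_d$ and $\mathbb P_{d,n}$ denote population and held-out averages in domain $d$. The two held-out samples are independent and have sizes of order $n$. For a bounded function $G$ of $(X,Y)$ and a function $R$ of $X$, let $\gamma=E_0[G\mid R]$ and let $\rho$ be the target-to-source density ratio of $R$. Define
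$$
T(G,R)=E_1\gamma,\qquad \hat T(G,R)=\mathbb P_{1,n}\hat\gamma+\mathbb P_{0,n}[\hat\rho\,(G-\hat\gamma)].
$$

**Lemma C.1.** *Suppose that $\rho\in L^2(p_0)$, that $\hat\gamma$ is bounded by a constant, that $\hat\gamma$ and $\hat\rho$ are consistent in $L^2(p_0)$, and that $E_0[(\hat\rho-\rho)(\hat\gamma-\gamma)]=o_p(n^{-1/2})$. Then*
$$
\hat T(G,R)=\mathbb P_{1,n}\gamma+\mathbb P_{0,n}[\rho\,(G-\gamma)]+o_p(n^{-1/2}).
$$

*Proof.* The remainder equals
$$
\mathbb P_{1,n}[\hat\gamma-\gamma]-\mathbb P_{0,n}[\rho(\hat\gamma-\gamma)]+\mathbb P_{0,n}[(\hat\rho-\rho)(G-\hat\gamma)].
$$
The means of the first two terms cancel, and the third has mean $-E_0[(\hat\rho-\rho)(\hat\gamma-\gamma)]$. Each integrand has second moment $o_p(1)$, by boundedness, consistency, and truncation of $\rho$. The variance is therefore $o_p(n^{-1})$. ∎

Take a bounded loss and a fixed subgroup $A$. With both domains restricted to $A$, the covariate formula of Singh et al. is $\hat T(\ell,X)-\hat T(\ell,X_s)$. When both terms satisfy Lemma C.1, it is asymptotically normal about the covariate contrast for the candidate shift formed within $A$.

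If the shift $p_1(x_s)p_0(x_{-s}\mid x_s)$ is formed before restricting to $A$, the contrast is
$$
\frac{T(h\ell,X)}{E_1h}-\frac{T(h\ell,X_s)}{T(h,X_s)},
$$
which is generally different. Replacing each $T$ by $\hat T$ and $E_1h$ by $\mathbb P_{1,n}h$ gives an asymptotically normal estimator of this contrast, provided the denominators are positive and Lemma C.1 applies to all three terms.
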